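\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Maximum Principle for Robust Posterior Projection\\ Under Order Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior draws of ages can be made to respect a stratigraphic order by projecting them onto an isotonic cone. Bouafia, Philippe and Gu\'erin proposed robust versions of this projection. They proved that the Huber-type maps equal the quadratic one beyond a threshold, that the log-hyperbolic cosine map approaches it at rate $O(\kappa^{-2})$, and that a Tikhonov penalty resolves non-uniqueness. We give a simpler proof, which looks only at the samples where the difference between two fitted chronologies is largest. The threshold and the rate become two cases of one elementary inequality. The argument also gives more: uniqueness at the threshold itself, a log-hyperbolic cosine bound for every individual age, and a linear rate for the Tikhonov limit.
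\end{abstract}

\tableofcontents

\section{Introduction}

The position of dated samples in a section tells us which of them must be older than which. \citet{BPGa} bring this information into a Bayesian chronology by applying weighted isotonic regression to each draw from an unconstrained posterior. Under least squares, one displaced sample can shift the fitted ages of many others. For this reason \citet{BPG}, hereafter BPG, consider three robust alternatives: the Huber map, a map with a monotone baseline and sparse spikes (MBL), and the log-hyperbolic cosine map.

The main theoretical result of BPG compares these maps with the quadratic projection. It is spread over several propositions, and we collect it as parts (a) and (b) of Theorem~\ref{thm:main}. Parts (c) and (d) are their accompanying results on regularization and non-uniqueness. The original proofs use different tools for each part. The Huber threshold comes from a variational inequality, followed by a study of the objective along a segment of minimizers. The log-hyperbolic cosine rate combines the Karush--Kuhn--Tucker (KKT) block equations, an implicit representation of the robust fit as a quadratic fit of modified data, and the non-expansiveness of metric projections. The Tikhonov limit is obtained by extracting subsequences.

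Isotonic fits are more commonly compared through min--max formulas \citep{RWD}. Versions that allow non-unique solutions are given by \citet{MD} for total orders, and by \citet{JMZ} and \citet{CG} for partial orders. Contraction properties of the quadratic projection, including in the supremum norm, are studied by \citet{YB}. We need none of these results. We borrow two familiar ideas. One is to test optimality by shifting a fit on a set of indices, as in \citet[Proposition~4.2]{MD}. The other is to examine the set where the difference of two solutions is maximal, as in comparison principles on graphs \citep[see, e.g.,][]{MOS}.

Our contribution has two parts. First, we prove one inequality, Proposition~\ref{prop:key}, from which (a) and (b) follow by choosing a constant. It treats all three losses together, with or without the penalty, and it applies to every minimizer, so uniqueness requires no separate argument. We have not found this inequality in the literature. Second, we derive (c) from the same lemma, with a rate and without subsequences. Part (d) concerns a function of one variable; our proof of it only condenses that of BPG.

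Section~\ref{sec:background} fixes the notation and states the theorem. Section~\ref{sec:principle} proves the maximum principle and the inequality. Section~\ref{sec:losses} applies them to each loss and completes the proof. Section~\ref{sec:posterior} records two consequences for projected posteriors.

\section{Background}\label{sec:background}

Let $G=(V,E)$ be a directed acyclic graph on $V=\{1,\dots,n\}$, with isotonic cone
\[
\P=\{\theta\in\R^n:\ \theta_i\le\theta_j\ \text{for all }(i,j)\in E\}.
\]
Fix positive weights $w_i$ and put $W=\operatorname{diag}(w_1,\dots,w_n)$ and $\norm{v}_W^2=\sum_iw_iv_i^2$. For $B\subset V$, let $\1_B$ be its indicator vector and $W_B=\sum_{i\in B}w_i$. Given a draw $\theta'\in\R^n$, the quadratic projection $T_\P(\theta')$ minimizes $Q(\theta)=\norm{\theta-\theta'}_W^2$ over $\P$. We write
\[
p=T_\P(\theta'),\qquad r=\theta'-p,\qquad R=\norm{r}_\infty,\qquad D=\max_i\theta'_i-\min_i\theta'_i .
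\]
Clipping the coordinates of $p$ to $[\min_i\theta'_i,\max_i\theta'_i]$ keeps $p$ in $\P$, and would decrease $Q$ if it changed any of them. They therefore lie in this interval, and
\begin{equation}\label{eq:RD}
R\le D .
\end{equation}

A \emph{score} is a continuous, odd, non-decreasing function $\psi$ such that $0<\psi(u)\le u$ for $u>0$. Given scores $\psi_1,\dots,\psi_n$, a center $c\in\R^n$ and $\varepsilon\ge0$, set
\[
H_\varepsilon(\theta)=\sum_{i=1}^nw_i\,\rho_i(\theta'_i-\theta_i)+\varepsilon\norm{\theta-c}_W^2,
\qquad \rho_i(u)=2\int_0^u\psi_i(v)\,dv .
\]
Its partial derivatives are given by
\begin{equation}\label{eq:grad}
\tfrac12\,\partial_iH_\varepsilon(\theta)=w_i\bigl[\psi_i(\theta_i-\theta'_i)+\varepsilon(\theta_i-c_i)\bigr].
\end{equation}
The objective is continuous, convex and coercive. Hence the set $S=\arg\min_\P H_0$ is non-empty, closed and convex. For $\varepsilon>0$, strict convexity gives a unique minimizer $\theta_\varepsilon$ of $H_\varepsilon$ over $\P$.

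The maps of BPG arise from two kinds of scores.
\begin{itemize}
\item The \emph{Huber family} \citep{Huber} has $\psi_i(u)=\max(-\tau_i,\min(\tau_i,u))$ with $\tau_i>0$. We put $\lambda_i=2w_i\tau_i$. The Huber map is the case $\tau_i\equiv\delta$, and the MBL map is the case $\lambda_i\equiv\eta$. The associated problem with spikes is
\begin{equation}\label{eq:spikes}
\min_{\theta\in\P,\ s\in\R^n}\ \norm{\theta'-\theta-s}_W^2+\sum_{i=1}^n\lambda_i|s_i|+\varepsilon\norm{\theta-c}_W^2 .
\end{equation}
\item The \emph{log-hyperbolic cosine} loss $\rho_i(u)=2\kappa^2\log\cosh(u/\kappa)$, $\kappa>0$, has $\psi_i(u)=\kappa\tanh(u/\kappa)$. It is strictly convex, so $S$ is a single point, denoted $T_\P^{(\kappa)}(\theta')$.
\end{itemize}

\begin{theorem}[BPG]\label{thm:main}
Let $\theta'\in\R^n$. In parts (a), (c) and (d), the scores belong to the Huber family.
\begin{enumerate}[(a)]
\item Suppose that $|r_i|\le\tau_i$ for all $i$. Then $p\in S$, and $S=\{p\}$ if all these inequalities are strict. Moreover, for $c=p$ and every $\varepsilon>0$, we have $\theta_\varepsilon=p$, and $(p,0)$ is the unique solution of \eqref{eq:spikes}.
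\item For every $\kappa>0$,
\[
\norm{T_\P^{(\kappa)}(\theta')-p}_W\le\frac{D^3}{3\kappa^2}\,W_V^{1/2}.
\]
\item As $\varepsilon\downarrow0$, $\theta_\varepsilon$ tends to the point of $S$ nearest to $c$ for $\norm{\cdot}_W$.
\item For a non-empty $B\subset V$, the function $h_B(t)=2\sum_{i\in B}w_i\psi_i(t-\theta'_i)$ vanishes on a non-trivial interval if and only if $B$ splits into two non-empty sets $A$ and $C$ with
\begin{equation}\label{eq:gap}
\max_{i\in A}(\theta'_i+\tau_i)<\min_{i\in C}(\theta'_i-\tau_i)
\qquad\text{and}\qquad
\sum_{i\in A}\lambda_i=\sum_{i\in C}\lambda_i .
\end{equation}
\end{enumerate}
\end{theorem}

In the numbering of BPG, part (a) contains Propositions~3.7 and~3.12: its hypothesis reads $\delta\ge\norm{r}_\infty$ for the Huber map and $\eta\ge\norm{2Wr}_\infty$ for the MBL map. Part (b) is their Proposition~3.17, part (c) contains their Proposition~3.5, and part (d) contains their Propositions~3.3 and~3.10.

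\section{A maximum principle for the projection map}\label{sec:principle}

On the set where one ordered chronology exceeds another by the largest amount, the first can be lowered and the second can be raised.

\begin{lemma}\label{lem:max}
Let $x,z\in\P$, and set $d=\max_i(x_i-z_i)$ and $B=\{i:x_i-z_i=d\}$. Then $x-t\1_B$ and $z+t\1_B$ belong to $\P$ for all small $t\ge0$. Consequently, for a differentiable function $F$,
\[
\sum_{i\in B}\partial_iF(x)\le0\ \text{ if $x$ minimizes $F$ over $\P$},\qquad
\sum_{i\in B}\partial_iF(z)\ge0\ \text{ if $z$ does}.
\]
\end{lemma}

\begin{proof}
Lowering $x$ on $B$ can only violate an edge $(i,j)$ with $i\notin B$ and $j\in B$. Such an edge is slack, since $x_i<z_i+d\le z_j+d=x_j$. Raising $z$ on $B$ can only violate an edge with $i\in B$ and $j\notin B$, and there $z_i=x_i-d\le x_j-d<z_j$. Now differentiate at $t=0$.
\end{proof}

Scores are odd, so reversing all edges and negating $\theta$, $\theta'$ and $c$ gives a problem of the same form. To prove the bounds on $\norm{x-z}_\infty$ below, it is therefore enough to bound $d$.

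\begin{proposition}\label{prop:key}
Let $\psi_1,\dots,\psi_n$ be scores, and let $k\in(0,1]$ satisfy $\psi_i(|r_i|)\ge k|r_i|$ for all $i$. For $c=p$ and any $\varepsilon\ge0$, every minimizer $x$ of $H_\varepsilon$ over $\P$ satisfies
\begin{equation}\label{eq:key}
\norm{x-p}_\infty\le(1-k)\,R .
\end{equation}
\end{proposition}

\begin{proof}
Take $z=p$ in Lemma~\ref{lem:max}; we may assume $d>0$. On $B$ we have $x_i-\theta'_i=d-r_i$. Applying the lemma to $H_\varepsilon$ at $x$ and to $Q$ at $p$, and dropping the terms $\varepsilon w_id\ge0$, we obtain
\[
\sum_{i\in B}w_i\,\psi_i(d-r_i)\le0,\qquad \sum_{i\in B}w_ir_i\le0 .
\]
By the first inequality, $r_i>0$ for at least one $i\in B$. Together the two give
\[
\sum_{i\in B}w_i\bigl[\psi_i(d-r_i)+kr_i\bigr]\le0 .
\]
A term with $r_i\le0$ is non-negative, because $\psi_i(d+|r_i|)\ge\psi_i(|r_i|)\ge k|r_i|$. Hence some $j\in B$ with $r_j>0$ satisfies $\psi_j(d-r_j)\le-kr_j<0$. A negative value of a score is at least its argument, so $d-r_j\le-kr_j$. Thus $d\le(1-k)R$.
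\end{proof}

If all scores equal one function $\psi$ that is concave on $[0,\infty)$, we can take $k=\psi(R)/R$, or $k=1$ when $R=0$. The bound then reads
\begin{equation}\label{eq:concave}
\norm{x-p}_\infty\le R-\psi(R).
\end{equation}

\section{Application to the robust losses}\label{sec:losses}

\subsection{Huber loss, baseline and spikes}

The following statement contains Theorem~\ref{thm:main}(a), and shows that the strict inequalities there are unnecessary.

\begin{proposition}\label{prop:threshold}
In the Huber family, suppose that $|r_i|\le\tau_i$ for all $i$, and let $c=p$. For every $\varepsilon\ge0$, the only minimizer of $H_\varepsilon$ over $\P$ is $p$, and the only solution of \eqref{eq:spikes} is $(p,0)$.
\end{proposition}

\begin{proof}
The first claim is Proposition~\ref{prop:key} with $k=1$.

For the second, we recall the classical link between the Huber loss and soft thresholding \citep[see, e.g.,][]{SO}. With $v=\psi_i(u)$ we have $\rho_i(u)=2uv-v^2$, and so
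\[
(u-s_i)^2+2\tau_i|s_i|=\rho_i(u)+(u-v-s_i)^2+2(\tau_i|s_i|-vs_i).
\]
The last two terms are non-negative, and they both vanish exactly when $s_i=u-v$. Taking $u=\theta'_i-\theta_i$, we see that minimizing \eqref{eq:spikes} over $s$ leaves $H_\varepsilon(\theta)$. Hence $\theta=p$ and $s_i=r_i-\psi_i(r_i)=0$.
\end{proof}

\begin{remark}
For every $\delta>0$, \eqref{eq:concave} places all Huber solutions within $(R-\delta)_+$ of $p$ in each coordinate. This is sharp. Take two samples with unit weights, the constraint $\theta_1\le\theta_2$, and $\theta'=(R,-R)$ with $R>\delta$, so that $p=0$. Since $\rho_i(u)\ge2\delta|u|-\delta^2$, we have $H_0\ge4\delta R-2\delta^2$ on $\P$, and equality holds at $(t,t)$ whenever $|t|\le R-\delta$.
\end{remark}

\subsection{Log-hyperbolic cosine}

\begin{proposition}\label{prop:logcosh}
For every $\kappa>0$,
\[
\norm{T_\P^{(\kappa)}(\theta')-p}_\infty\le R-\kappa\tanh(R/\kappa)\le\frac{R^3}{3\kappa^2}.
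\]
\end{proposition}

\begin{proof}
Use \eqref{eq:concave} with $\varepsilon=0$, and $u-\tanh u=\int_0^u\tanh^2v\,dv\le u^3/3$ for $u\ge0$.
\end{proof}

Theorem~\ref{thm:main}(b) follows from \eqref{eq:RD} and $\norm{\cdot}_W\le W_V^{1/2}\norm{\cdot}_\infty$. The replacement of $D$ by $R$ matters for long sequences: $D$ is the time span of the whole draw, while $R$ only reflects its inversions and vanishes when the draw is already ordered.

\subsection{Tikhonov regularization}

The limit in Theorem~\ref{thm:main}(c) is a classical property of Tikhonov regularization \citep[see][]{EHN}, and linear error bounds for piecewise quadratic problems go back to \citet{Robinson}. Here Lemma~\ref{lem:max} gives the limit and an explicit constant at once.

\begin{proposition}\label{prop:tikhonov}
In the Huber family, let $z$ be the point of $S$ nearest to $c$ for $\norm{\cdot}_W$. Put $w_*=\min_iw_i$ and $L=w_*^{-1}\sum_iw_i|z_i-c_i|$. Then
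\[
\norm{\theta_\varepsilon-z}_\infty\le L\varepsilon\qquad\text{for all sufficiently small }\varepsilon>0 .
\]
\end{proposition}

\begin{proof}
Let $B$ be any non-empty set such that $z+t\1_B\in\P$ for small $t\ge0$. For $\varepsilon>0$, the function $g_\varepsilon(t)=\frac12\frac{d}{dt}H_\varepsilon(z+t\1_B)$ is strictly increasing on $\R$. The scores are piecewise affine with slopes $0$ and $1$. So by \eqref{eq:grad}, on an interval $[0,t_0]$ with $t_0>0$ independent of $\varepsilon$,
\[
g_\varepsilon(t)=a+mt+\varepsilon(b+W_Bt),\qquad b=\sum_{i\in B}w_i(z_i-c_i)\ge-w_*L,
\]
where $m=0$ or $m\ge w_*$. We have $a\ge0$ because $z\in S$. If $a=m=0$, then $z+t\1_B\in S$ for small $t\ge0$, and the choice of $z$ forces $b\ge0$. In all cases, therefore, $a>0$ or $mL+b\ge0$. It follows that
\[
g_\varepsilon(L\varepsilon)\ge a+\varepsilon(mL+b)\ge0
\]
for small $\varepsilon$, simultaneously for the finitely many sets $B$.

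For such an $\varepsilon$, apply Lemma~\ref{lem:max} to $x=\theta_\varepsilon$ and $z$. Its set $B$ is one of those just considered. Since $x_i=z_i+d$ on $B$, the lemma and \eqref{eq:grad} give $g_\varepsilon(d)\le0$. Hence $d\le L\varepsilon$.
\end{proof}

This proves Theorem~\ref{thm:main}(c). The range of admissible $\varepsilon$ may depend on the draw $\theta'$.

\subsection{Non-uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
For $i\in B$, let $I_i=[\theta'_i-\tau_i,\theta'_i+\tau_i]$. At a point of some $I_i$, one of the one-sided derivatives of $h_B$ is positive. Near any other point $t$, the function $h_B$ is constant, with value
\[
\sum_{i\in B:\ \theta'_i<t}\lambda_i-\sum_{i\in B:\ \theta'_i>t}\lambda_i .
\]
So $h_B$ vanishes near $t$ exactly when $t$ strictly separates the intervals $I_i$ into two groups with the same total $\lambda$. Both groups are then non-empty, and the existence of such a $t$ is condition \eqref{eq:gap}.
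\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. For the Huber map, \eqref{eq:gap} says that a gap longer than $2\delta$ divides the values of the block into two groups of equal weight.

Lemma~\ref{lem:max} also carries this statement from one block to the whole graph, a step used informally in Remark~3.11 of BPG. For total orders, compare \citet[Theorem~4.5]{MD}.

\begin{corollary}
In the Huber family, suppose that no two disjoint non-empty subsets of $V$ have the same total $\lambda$. Then $S$ is a single point for every $\theta'$.
\end{corollary}

\begin{proof}
Otherwise, choose $x,z\in S$ with $d>0$ in Lemma~\ref{lem:max}. The non-decreasing function $t\mapsto\sum_{i\in B}w_i\psi_i(t+z_i-\theta'_i)$ is non-negative at $0$ and non-positive at $d$, so it vanishes on $[0,d]$. Part (d), applied to $\theta'-z$, contradicts the hypothesis.
\end{proof}

\section{Posterior projection}\label{sec:posterior}

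Let $\theta'$ be drawn from the unconstrained posterior $\Pi(\cdot\mid M)$. By Proposition~\ref{prop:threshold}, any measurable choice of Huber solutions agrees with $T_\P$ on the event $\{R\le\delta\}$. The two projected posteriors are therefore within $\Pi(R>\delta\mid M)$ in total variation.

BPG motivate robust losses by a bound on the effect of one contaminated sample (their Proposition~2.1), proved for a total order by the max--min formula. Lemma~\ref{lem:max} gives it on every graph.

\begin{proposition}
For $\theta'\in\R^n$, $i\in V$ and $a\ge0$, with $e_i=\1_{\{i\}}$,
\[
\frac{w_i}{W_V}\,a\le T_\P(\theta'+ae_i)_i-T_\P(\theta')_i\le a .
\]
\end{proposition}

\begin{proof}
Let $a>0$, and take $x=T_\P(\theta'+ae_i)$ and $z=T_\P(\theta')$ in Lemma~\ref{lem:max}. Adding a constant preserves $\P$, so the residuals of each fit have weighted sum zero. Thus $\sum_jw_j(x_j-z_j)=aw_i$, and $d\ge aw_i/W_V>0$. Subtracting the inequalities of the lemma for the two quadratic objectives gives $dW_B\le aw_i(\1_B)_i$. Hence $i\in B$, and $x_i-z_i=d\le a$.
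\end{proof}

With a Gaussian likelihood and a flat prior, adding $a$ to the $i$-th measurement translates the posterior by $ae_i$ and leaves its variances unchanged. Since $\norm{T_\P(\theta')}_\infty\le\norm{\theta'}_\infty$ is integrable, the same bounds hold for the change in the projected posterior mean of the $i$-th age.

\section{Conclusion}

Two isotonic fits can be compared by shifting them on the set where their difference is largest. For a robust fit and the quadratic one, this gives inequality \eqref{eq:key}, which contains both the Huber and MBL thresholds and the log-hyperbolic cosine rate. No KKT block decomposition, min--max formula or contraction property is used, and the Tikhonov limit follows from the same lemma.

The argument does rely on the constraints having the form $\theta_i\le\theta_j$. This covers every stratigraphic graph, and so the full setting of BPG, although their own proofs of (a) and (c) would extend to arbitrary closed convex sets.

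\end{document}
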